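# Level Valuations above S4: An Undecidable, Kripke Incomplete Logic and a Gap Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kearns' semantics interprets a modal logic by a finite non-deterministic matrix (Nmatrix) whose valuations are filtered, level by level, until necessitation holds. On the modal cube it agrees with Kripke semantics and yields decision procedures. We show that neither fact persists for normal extensions of S4, in the language $\{\bot,\to,\Box\}$: there is a finite Nmatrix whose level semantics is sound and complete for an undecidable and Kripke incomplete extension of S4. We then show that every such example lies below S4.1.2. An extension of S4 that has a finite level semantics and is not contained in S4.1.2 is decidable, has the finite model property, and has boundedly many non-final clusters in its finite rooted frames. Conversely, this bound suffices for a finite level semantics whenever the number of proper final clusters is also bounded. This classifies all extensions of Grz and all extensions of S4 of finite width.

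**Keywords:** Modal logic · Non-deterministic matrices · Level valuations · Kripke incompleteness

## 1 Introduction

The familiar modal logics have no finite truth tables [8]. The usual remedy is to evaluate formulas at possible worlds. Kearns [13] and Ivlev [12] proposed another one: keep finitely many truth values, but let a table offer several values for a compound formula. Such tables are now called Nmatrices [1]. To obtain necessitation, Kearns arranged valuations in *levels*, each of which discards the valuations that fail to make the tautologies of the previous level necessary.

Coniglio, Fariñas del Cerro and Peron [5] and Omori and Skurt [18] revived this semantics and applied it to further systems. Grätz [11] and Lahav and Zohar [14] extracted decision procedures from it. Leme, Olarte, Pimentel and Coniglio [16] then treated all fifteen logics of the modal cube, with a finite Nmatrix, a decision procedure and a passage to Kripke models for each. Procedures of this kind now underlie theorem provers [15].

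These results leave the reach of the method open. Does a finite level semantics always lead to a decision procedure? Does it ever characterize a normal logic that possible worlds cannot? And which frame conditions can it express, a question going back to [18]? Coniglio, Pawłowski and Skurt [6] anticipate further decidability results and leave the range of representable axioms open. In [7] they obtain a semantics for every finite axiom system, but by imposing the axioms as additional restrictions on valuations. Here we allow only the tables and Kearns' filter. We work with normal extensions of S4 in the language $\{\bot,\to,\Box\}$ of [16].

**A logic without worlds.** We prove that some finite Nmatrix characterizes, by its level valuations, an undecidable and Kripke incomplete extension of S4 (Theorem 1). Hence no version of Grätz's procedure covers all finite level semantics, and Kearns' semantics is not a reformulation of Kripke's. Without levels, the logic of each finite Nmatrix is decidable; the undecidability results of [2] concern problems whose input includes the matrix.

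Incomplete and undecidable extensions of S4 go back to Fine [10] and Shehtman [20]. We borrow from that tradition the coding of counter machines by ladders [4, Ch. 16], and from Thomason [21] the idea that validity on frames can escape recursive enumeration. The new difficulty is that a truth table sees only finitely many values and cannot check that two subformulas are the same.

**A gap at S4.1.2.** Such behaviour is confined to one interval. If a logic with a finite level semantics is valid on all finite chains, or on all diamonds (a root, an antichain and a top), then it is contained in S4.1.2 (Theorem 2). Every logic with a finite level semantics that is not contained in S4.1.2 is therefore decidable and has the finite model property.

**Correspondence.** Consider a logic not contained in S4.1.2 whose finite rooted frames have boundedly many proper final clusters. It has a finite level semantics exactly when these frames also have boundedly many non-final clusters (Theorem 4). Both hypotheses hold automatically for extensions of Grz and for logics of finite width. In particular, a logic of finite width has a finite level semantics iff it has finite depth.

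## 2 Preliminaries

Formulas are built from countably many variables by $\bot$, $\to$ and $\Box$; the other connectives are abbreviations. A *logic* is a consistent normal extension of S4. We write $\Gamma\vdash^L\alpha$ if $\bigwedge\Gamma_0\to\alpha\in L$ for some finite $\Gamma_0\subseteq\Gamma$.

**Definition 1 (Nmatrix).** An *Nmatrix* $\mathcal M$ consists of a set $\mathcal V$ of values, a set $\mathcal D\subseteq\mathcal V$ of designated values, and non-empty sets $\tilde\bot,\ \tilde\Box\iota,\ \iota\mathbin{\tilde\to}\iota'\subseteq\mathcal V$ for $\iota,\iota'\in\mathcal V$. A *valuation* is a map $v$ from formulas to $\mathcal V$ such that
$$v(\bot)\in\tilde\bot,\qquad v(\Box\alpha)\in\tilde\Box v(\alpha),\qquad v(\alpha\to\beta)\in v(\alpha)\mathbin{\tilde\to}v(\beta).$$
It *designates* $\alpha$ if $v(\alpha)\in\mathcal D$.

**Definition 2 (Level semantics).** Let $\mathcal L_0$ be the set of all valuations. Let $\mathcal L_{n+1}$ consist of those $v\in\mathcal L_n$ that designate $\Box\alpha$ whenever all members of $\mathcal L_n$ designate $\alpha$. The members of $\bigcap_n\mathcal L_n$ are the *level valuations*. We write $\Gamma\models^{\mathcal M}\alpha$ if every level valuation designating all of $\Gamma$ designates $\alpha$.

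The Nmatrix $\mathcal M$ *characterizes* $L$ if $\models^{\mathcal M}$ equals $\vdash^L$. If some finite $\mathcal M$ does so, $L$ has a *finite level semantics*.

For the tables of [16], this is the filter used there. The additional level-0 condition of [16] amounts to leaving some entries of $\tilde\to$ empty. Our necessary conditions remain valid if empty entries are allowed, and the matrices we construct have none.

**Lemma 1.** Let $\mathcal M$ be finite and let $L(\mathcal M)=\{\alpha:\ \models^{\mathcal M}\alpha\}$.

1. Let $X$ be a set of valuations. If the set of formulas designated by all members of $X$ is closed under necessitation, then $X$ consists of level valuations.
2. The relation $\models^{\mathcal M}$ is compact. The set $L(\mathcal M)$ is recursively enumerable and closed under necessitation and substitution.

*Proof.* Let $L_n$ be the set of formulas designated throughout $\mathcal L_n$. If $X\subseteq\mathcal L_n$ and $\alpha\in L_n$, then all members of $X$ designate $\alpha$, hence $\Box\alpha$. This proves (1) by induction.

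The sets $\mathcal L_n$ are closed in the compact space of maps from formulas to $\mathcal V$. Hence $\models^{\mathcal M}$ is compact and $L(\mathcal M)=\bigcup_nL_n$, which is closed under necessitation.

By compactness again, $\alpha\in L_{n+1}$ iff there are a finite $\Delta\subseteq L_n$ and a finite subformula-closed set containing $\Box\Delta\cup\{\alpha\}$ on which every assignment that obeys the tables and designates $\Box\Delta$ also designates $\alpha$. The same holds for $L_0$ with $\Delta=\emptyset$. So $L(\mathcal M)$ is recursively enumerable.

Finally, for a substitution $\sigma$, apply (1) to the valuations $v\circ\sigma$ with $v$ a level valuation. ∎

**Frames.** A *frame* is a preorder $\langle W,R\rangle$. We say that $w$ *sees* $w'$ if $wRw'$, and write $R(w)$ and $R(Y)$ for the points seen from $w$ and from members of $Y$. For $a,b\subseteq W$ put
$$a\to b=(W\setminus a)\cup b,\qquad \Box a=\{w:R(w)\subseteq a\}.$$
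A cluster $C$ is *final* if $R(C)=C$, and *proper* if $|C|>1$. A point $w$ is *maximal* if $R(w)=\{w\}$. A *top* is a maximal point seen by every point. The *$n$-diamond* consists of a root, $n\ge1$ pairwise incomparable points and a top. A frame *refutes* $L$ if it does not validate $L$. A logic has *finite depth* if some finite chain refutes it, and *finite width* if it contains one of the usual axioms bounding antichains in rooted frames.

A *canonical point* is a maximal S4-consistent set, and it is an *$L$-point* if it contains $L$. We write $R$ also for the canonical relation, and $|\alpha|$ for the set of canonical points containing $\alpha$. These sets form a clopen basis of a compact space, in which $R(Y)$ is closed whenever $Y$ is. Every finite rooted frame of $L$ is isomorphic to $R(x)$ for some $L$-point $x$.

We use three known results.

- **(F1)** Every logic of finite depth has the finite model property [19], [4, Ch. 12].
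- **(F2)** $\mathsf{S4.1.2}=\mathsf{S4}+(\Box\Diamond p\leftrightarrow\Diamond\Box p)$ is the logic of the finite rooted frames with a top [4].
- **(F3)** There are a deterministic two-counter machine and a configuration from which it visits an undecidable set of configurations [4, Ch. 16].

## 3 Level Valuations from Frames

This section turns classes of frames into finite Nmatrices. We then determine what a valuation retains of the frame from which its values came.

### 3.1 Truth Values and Their Meaning

The values in [16] record whether a formula is true, necessary and possible. In the spirit of swap structures [3], we record such information for finitely many further sets of points.

**Definition 3 (Tracked frame).** A *tracked frame* $\mathbb G$ is a frame $\langle W,R\rangle$ with a root $r$ and a finite family $\mathcal Y$ of non-empty *tracked sets*. The family must contain $\{r\}$ and be closed under binary unions and under $Y\mapsto R(Y)$. The *profile* $\pi(a)$ of a set $a\subseteq W$ records, for each $Y\in\mathcal Y$, which of the following hold:
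$$Y\subseteq a,\qquad Y\cap a=\emptyset,\qquad Y\cap\Box a=\emptyset .$$

Any $n$ non-empty sets generate, together with $\{r\}$, such a family with fewer than $4^{n+1}$ members. Since $W=R(r)$ is tracked, $W$ and $\emptyset$ are determined by their profiles.

**Definition 4 (Nmatrix of a tracked frame).** The values of $\mathcal M(\mathbb G)$ are the profiles, and $\pi(a)$ is designated iff $r\in a$. The tables are $\tilde\bot=\{\pi(\emptyset)\}$ and
$$\tilde\Box\iota=\{\pi(\Box a):\pi(a)=\iota\},\qquad \iota\mathbin{\tilde\to}\iota'=\{\pi(a\to b):\pi(a)=\iota,\ \pi(b)=\iota'\}.$$
A valuation *realizes* a canonical point $x$ if it designates exactly the members of $x$.

### 3.2 Matrices and Level Semantics

**Lemma 2 (Sum).** Let $\mathcal C$ be a non-empty class of tracked frames with boundedly many tracked sets. Suppose that, for every point $w$ of a member of $\mathcal C$, the frame $R(w)$ with root $w$ underlies a member of $\mathcal C$. Then there is a logic $L$ with a finite level semantics such that:

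1. every frame in $\mathcal C$ validates $L$;
2. every $L$-point is realized by a valuation of $\mathcal M(\mathbb G)$ for some $\mathbb G\in\mathcal C$.

*Proof.* Up to isomorphism there are finitely many matrices $\mathcal M(\mathbb G)$ with $\mathbb G\in\mathcal C$. Take the disjoint union of one from each isomorphism class, and call them the *components*. Let $\tilde\bot$ be the union of their entries for $\bot$.

Add a designated value $\mathsf j_1$ and an undesignated value $\mathsf j_0$, with $\tilde\Box\mathsf j_0=\tilde\Box\mathsf j_1=\{\mathsf j_0\}$. If $\iota,\iota'$ do not lie in a common component, let $\iota\mathbin{\tilde\to}\iota'$ be $\{\mathsf j_0\}$ when $\iota$ is designated and $\iota'$ is not, and $\{\mathsf j_1\}$ otherwise. Call the result $\mathcal M$, and put $L=L(\mathcal M)$.

Designation in $\mathcal M$ is classical for $\bot$ and $\to$. So all valuations designate $\bot\to\alpha$, and each $v\in\mathcal L_1$ designates $\Box(\bot\to\alpha)$. This forces $v(\alpha)$ into the component of $v(\bot)$. Thus every level valuation is a valuation of a single component.

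In a component, $v$ designates $\Box\alpha$ iff $v(\alpha)=\pi(W)$. The axioms T, 4 and K follow because $r\in W$, $\Box W=W$ and $W\to b=b$. By Lemma 1(2), $L$ is a normal extension of S4 and $\mathcal M$ characterizes it. Each $L$-point is $L$-consistent, so some level valuation designates it, and hence realizes it. This proves (2).

Each model on a member of $\mathcal C$ gives a valuation $\alpha\mapsto\pi(\llbracket\alpha\rrbracket)$, which we transport to the isomorphic component. By the closure assumption, the formulas designated by all these valuations are those valid on $\mathcal C$. By Lemma 1(1), they are level valuations. This proves (1) and the consistency of $L$. ∎

### 3.3 From Valuations Back to Frames

**Lemma 3 (Transfer).** Let a valuation $v$ of $\mathcal M(\mathbb G)$ realize $x$. There is a map $Y\mapsto Y^v$ from tracked sets to non-empty closed subsets of $R(x)$ with the following properties.

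- **(T0)** For all $\alpha,\beta$ there are $a,b\subseteq W$ such that $a$, $b$, $a\to b$ match $\alpha$, $\beta$, $\alpha\to\beta$, respectively. Here $a$ *matches* $\alpha$ if, for every tracked $Y$,
$$\begin{aligned}Y\subseteq a&\iff Y^v\subseteq|\alpha|,\\ Y\cap a=\emptyset&\iff Y^v\cap|\alpha|=\emptyset,\\ Y\cap\Box a=\emptyset&\iff Y^v\cap|\Box\alpha|=\emptyset.\end{aligned}$$
- **(T1)** $\{r\}^v=\{x\}$, $(Y\cup Z)^v=Y^v\cup Z^v$ and $R(Y)^v=R(Y^v)$. In particular the map is monotone and $W^v=R(x)$.
- **(T2)** If $\{u\}$ is tracked, then $\{u\}^v$ is a singleton, written $\{u^v\}$.
- **(T3)** If every point of $Y$ sees some point of $Z$, the same holds for $Y^v,Z^v$. Likewise if every point of $Y$ sees every point of $Z$.
- **(T4)** If $R(x)$ is finite and $Y$ consists of maximal points, so does $Y^v$.

*Proof.* By Definition 4, for all $\alpha,\beta$ there are $a,b$ such that $a,b,a\to b$ have the profiles $v(\alpha),v(\beta),v(\alpha\to\beta)$. There is also an $a$ such that $a,\Box a$ have the profiles $v(\alpha),v(\Box\alpha)$. We call these sets *witnesses*.

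Let $\Phi_Y$ be the set of formulas whose value records "$Y\subseteq a$". The witnesses show that $\Phi_Y$ is closed under modus ponens and contains $\alpha$ whenever $\Box\alpha\in x$. In particular it contains S4. It omits $\bot$. Hence
$$Y^v=\{w:\Phi_Y\subseteq w\}$$
is a non-empty closed subset of $R(x)$, and $\alpha\in\Phi_Y$ iff $Y^v\subseteq|\alpha|$.

The witnesses for $\alpha\to\bot$ show that $v(\alpha)$ records "$Y\cap a=\emptyset$" iff $\neg\alpha\in\Phi_Y$. Applying this to $\Box\alpha$ and using its witness gives the third equivalence in (T0). Thus every set with profile $v(\alpha)$ matches $\alpha$, and (T0) follows.

A closed set is determined by the sets $|\alpha|$ containing it. This gives the first two equations of (T1). For the third, take a witness $a$ for $\Box\alpha$. Then
$$R(Y^v)\subseteq|\alpha|\iff Y^v\subseteq|\Box\alpha|\iff Y\subseteq\Box a\iff R(Y)\subseteq a\iff R(Y)^v\subseteq|\alpha|.$$
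For (T2), each $|\alpha|$ either contains $\{u\}^v$ or is disjoint from it.

For (T3), suppose $w\in Y^v$ sees no point of $Z^v$. By compactness some $|\alpha|$ contains $R(w)$ and misses $Z^v$. A set $a$ matching $\alpha$ misses $Z$, while $\Box a$ meets $Y$. So some point of $Y$ sees no point of $Z$. Similarly, if $w\in Y^v$ does not see $w'\in Z^v$, choose $\alpha$ with $\Box\alpha\in w$ and $\alpha\notin w'$. Then $\Box a$ meets $Y$ and $Z\not\subseteq a$.

For (T4), let $w\in Y^v$ and choose $\alpha$ with $|\alpha|\cap R(x)=\{w\}$. A matching set $a$ meets $Y$, so $\Box a$ meets $Y$. Hence $|\Box\alpha|$ meets $Y^v$, and $R(w)=\{w\}$. ∎

## 4 A Finite Level Semantics without Kripke Semantics

A valuation tracks only boundedly many sets, so it cannot describe a whole computation. We divide the work between two kinds of valuations. Those of the first kind describe a single step. Those of the second kind require that every configuration takes part in a step. Necessitation links the two.

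### 4.1 The Frame and the Matrix

Fix a machine as in (F3). Its next state, and the change ($0$ or $\pm1$) of each counter, depend only on the current state and on which counters are zero. By adding initial instructions, we may assume that its run $c_0,c_1,\dots$ starts with both counters zero. By letting the states count time modulo 4, we may assume that each state has a *phase* in $\mathbb Z_4$ and that $c_t$ has phase $t\bmod4$. The set $\mathrm{Run}=\{c_t:t\in\mathbb N\}$ is recursively enumerable and undecidable. In particular the $c_t$ are pairwise distinct.

Define a poset $P$ by listing immediate successors, where $i\in\{1,2\}$ and $j\in\mathbb Z_3$.

- The maximal points are the $f_q$, one for each state $q$, and the six points $\ell^i_{0,j}$.
- The point $\ell^i_{n+1,j}$ has immediate successors $\ell^i_{n,j+1}$ and $\ell^i_{n,j+2}$. The three points $\ell^i_{n,j}$ form *rung $n$ of ladder $i$*.
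- For every configuration $c=(q,n_1,n_2)$, the *marker* $y_c$ has immediate successors $f_q$ and the six points $\ell^i_{n_i,j}$.

Each set ${\uparrow}s=\{s'\in P:s'\ge s\}$ is finite. Every non-maximal point has at least two immediate successors and is determined by them. Enumerate the maximal points as $o_1,\dots,o_k$, and write $y_t$ for $y_{c_t}$.

The frame $G$ is obtained from $P$ as follows.

1. Delete the markers $y_c$ with $c\notin\mathrm{Run}$.
2. Enlarge each $o_h$ to a final cluster $C_h$ with exactly $h$ points.
3. For each $t$, add a *step* $z_t$ with $R(z_t)=\{z_t\}\cup R(y_t)\cup R(y_{t+1})\cup\bigcup_hC_h$.
4. Add a root $r$.

The *type* of a point of $P$ or $G$ is the set of $h$ such that it sees $o_h$. All markers with state $q$ have the same type $S_q$, which no other point has. Only the steps and the root have the full type $\{1,\dots,k\}$.

For $g\in G$, let $\mathbb G_g$ be the frame $R(g)$ with root $g$ and with tracked sets generated by:

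- the singletons of its points in final clusters;
- the non-empty sets $T_S=\{w\in R(g):w\text{ has type }S\}$;
- if $g=z_t$, the singletons of the ladder points that are immediate successors in $P$ of $y_t$ or $y_{t+1}$;
- if $g=r$, the set $\{y_0\}$ and the four sets $Z_\tau=\{z_t:t\equiv\tau\pmod 4\}$.

The number of generators is bounded. Let $L^*$ be the logic that Lemma 2 provides for the class $\{\mathbb G_g:g\in G\}$.

### 4.2 Reading Configurations in Models

Take a variable $p_u$ for each $u\in\bigcup_hC_h$, and put
$$\varphi_h=\Diamond\Box\bigwedge_{u\in C_h}\Diamond p_u,\qquad \varphi=\bigwedge_h\varphi_h\ \wedge\ \Box\bigwedge_{u\ne u'}\neg(p_u\wedge p_{u'}).$$
The *type* of a point of a model is the set of $h$ such that it satisfies $\varphi_h$. Let $\mu_\tau$ be the Boolean combination of the $\varphi_h$ saying that the type is $S_q$ for some state $q$ of phase $\tau$. The following formulas are meant to describe the steps and the root:
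$$\zeta_\tau=\varphi\wedge\neg\Diamond\mu_{\tau+2}\wedge\neg\Diamond\mu_{\tau+3},\qquad \theta=\varphi\wedge\bigwedge_{\tau\in\mathbb Z_4}\Diamond\mu_\tau .$$

We describe the points of $P$ by formulas in the style of Jankov, de Jongh and Fine. Put $\chi_{o_h}=\Box(\varphi_h\wedge\bigwedge_{h'\neq h}\neg\varphi_{h'})$ and, for non-maximal $s$,
$$\chi_s=\sigma_s\wedge\Box\Big(\sigma_s\vee\bigvee_{s'>s}\chi_{s'}\Big),\qquad\text{where }\sigma_s=\bigwedge_{s'>s}\Diamond\chi_{s'}.$$
We abbreviate $\chi_{y_c}$ to $\chi_c$.

**Lemma 4.** The following hold in every model on a preorder.

1. No point satisfies two different formulas $\chi_s$. Write $e(w)=s$ if $w$ satisfies $\chi_s$.
2. If $e(w)=s$, then $e$ is defined on all of $R(w)$ and maps it onto ${\uparrow}s$. Moreover, $w$ and $s$ have the same type.
3. If $R(w)=\{w\}\cup\bigcup_jR(w_j)$ and the points $e(w_j)$ are exactly the immediate successors of a non-maximal $s$, then $e(w)=s$.

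*Proof.* Let $w$ satisfy $\chi_s$. By the definition and transitivity, every point of $R(w)$ satisfies some $\chi_{s'}$ with $s'\ge s$, and each such $\chi_{s'}$ holds somewhere in $R(w)$.

For (1), take a counterexample $w\models\chi_{s_1}\wedge\chi_{s_2}$ with $|{\uparrow}s_1|+|{\uparrow}s_2|$ minimal. If $s>s_1$, some point of $R(w)$ satisfies both $\chi_s$ and some $\chi_{s'}$ with $s'\ge s_2$. By minimality $s=s'$. So every proper successor of $s_1$ is $\ge s_2$, and symmetrically. If $s_1<s_2$, then $s_2$ would be the only immediate successor of $s_1$, which is impossible; likewise for $s_2<s_1$. Thus $s_1$ and $s_2$ have the same proper successors, so both are maximal. But then their formulas are incompatible.

This also proves the first claim of (2). If $o_h\ge s$, then $w$ sees a point satisfying $\chi_{o_h}$, so $w\models\varphi_h$. Conversely, if $w\models\varphi_h$, then $\varphi_h$ holds throughout $R(w')$ for some $w'\in R(w)$. This set contains a point satisfying some $\chi_{o_{h'}}$ with $o_{h'}\ge s$, and necessarily $h'=h$.

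In (3), by (2), $w$ satisfies $\sigma_s$, and every other point of $R(w)$ satisfies some $\chi_{s'}$ with $s'>s$. ∎

In the *intended model* on $G$, each $p_u$ is true at $u$ only. There the two notions of type agree, and $r\models\theta$. By Lemma 4, $e$ equals $o_h$ on $C_h$, is the identity on the other ladder points and on markers, and is undefined on the steps and the root. Hence
$$r\models\Diamond\chi_c\text{ in the intended model}\iff c\in\mathrm{Run}.\tag{1}$$

The next lemma uses the distinct sizes of the final clusters. They force the tracked sets of a valuation to agree with what the formulas say.

**Lemma 5 (Rigidity).** Let a valuation $v$ of $\mathcal M(\mathbb G_g)$ realize a point $x$ containing $\varphi$.

1. The point $g$ has full type. Each $C_h^v$ is a final cluster, on which $e$ equals $o_h$.
2. $T_S^v$ is the set of points of $R(x)$ of type $S$, with the convention $\emptyset^v=\emptyset$.
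3. If $\zeta_\tau\in x$, then $g=z_t$ for some $t\equiv\tau$.
4. If $\theta\in x$, then $g=r$, $e(y_0^v)=y_0$, and $Z_\tau^v\subseteq|\zeta_\tau|$ for all $\tau$.

*Proof.* (1) For $C_h\subseteq R(g)$, (T1)–(T3) show that $C_h^v$ is a final cluster with at most $h$ points. They also show that every point of $R(x)$ sees one of these clusters.

Now let $h\le k$ be arbitrary. Since $\varphi_h\in x$, one of these clusters contains a point $w_u\models p_u$ for every $u\in C_h$. Call these points the $h$-th *group*. By the last conjunct of $\varphi$, all the $w_u$ are distinct, so there are $1+\dots+k$ of them.

It follows that $g$ sees every $C_h$, that the $C_h^v$ are pairwise disjoint with $|C_h^v|=h$, and that each of them is a union of groups. There are $k$ clusters and $k$ groups, so by size $C_h^v$ is the $h$-th group. Consequently a point of $R(x)$ satisfies $\varphi_h$ iff it sees $C_h^v$. This gives (1).

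(2) By (T3), each point of $T_S^v$ sees $C_h^v$ for all $h\in S$. Every point of $R(T_S)$ sees a point of $\bigcup_{h\in S}C_h$. By (T1) and (T3), $R(T_S^v)$ therefore meets no other $C_h^v$. So the points of $T_S^v$ have type $S$. The sets $T_S^v$ cover $R(x)$, which gives (2).

(3), (4) The root sees markers of all four phases, and $z_t$ sees markers of phases $t$ and $t+1$ only. So (1) and (2) identify $g$ as claimed.

If $g=r$, then $R(y_0^v)=\{y_0^v\}\cup\bigcup R(o_h^v)$, where $o_h$ ranges over the seven immediate successors of $y_0$. Lemma 4(3) gives $e(y_0^v)=y_0$. Finally, the points of $Z_\tau$ have full type, and $R(Z_\tau)$ contains no marker of phase $\tau+2$ or $\tau+3$. By (2) and (T1), $Z_\tau^v\subseteq|\zeta_\tau|$. ∎

**Lemma 6 (Step).** For all $t$, with $\tau=t\bmod4$, the logic $L^*$ contains
$$\zeta_\tau\to\Diamond\mu_\tau\qquad\text{and}\qquad \zeta_\tau\wedge\Diamond\chi_{c_t}\to\Diamond\chi_{c_{t+1}}.$$

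*Proof.* Let $x$ be an $L^*$-point containing $\zeta_\tau$. By Lemmas 2 and 5, it is realized by a valuation $v$ of $\mathcal M(\mathbb G_{z_{t'}})$ for some $t'\equiv\tau$. Note that $t'$ need not equal $t$.

The singletons $\{y_{t'}\}$ and $\{y_{t'+1}\}$ are among the sets $T_S$. Put $y=y_{t'}^v$ and $\bar y=y_{t'+1}^v$. By Lemma 5(2), $y$ is the unique point of $R(x)$ satisfying $\mu_\tau$. This proves the first formula.

Suppose $\Diamond\chi_{c_t}\in x$. Then $e(y)=y_t$, and comparing types shows that $c_t$ and $c_{t'}$ have the same state. Write
$$c_t=(q,m_1,m_2),\qquad c_{t'}=(q,n_1,n_2),\qquad c_{t'+1}=(\bar q,\bar n_1,\bar n_2).$$
Put $w^i_j=(\ell^i_{n_i,j})^v$ and $\bar w^i_j=(\ell^i_{\bar n_i,j})^v$. By (T1),
$$R(y)=\{y\}\cup R(f_q^v)\cup\bigcup_{i,j}R(w^i_j),\qquad R(\bar y)=\{\bar y\}\cup R(f_{\bar q}^v)\cup\bigcup_{i,j}R(\bar w^i_j).\tag{2}$$

The point $w^i_j$ has the type of $\ell^i_{n_i,j}$. So $e(w^i_j)$ lies in ladder $i$, on a rung numbered at most $m_i$. Each point of rung $m_i$ is the image under $e$ of a point of $R(y)$. By equation (2), it lies in some ${\uparrow}e(w^i_j)$, and hence equals $e(w^i_j)$. Thus the three points $e(w^i_j)$ enumerate rung $m_i$.

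Among ladder points, only those of rung 0 have singleton types. Hence $m_i=0$ iff $n_i=0$. The machine therefore acts in the same way on $c_t$ and $c_{t'}$, so
$$c_{t+1}=(\bar q,\bar m_1,\bar m_2)\quad\text{with}\quad \bar m_i-m_i=\bar n_i-n_i.$$

We claim that the points $e(\bar w^i_j)$ enumerate rung $\bar m_i$. Fix $i$ and omit it from the notation. The claim is clear if $\bar n=n$.

If $\bar n=n+1$, then (T1) gives $R(\bar w_j)=\{\bar w_j\}\cup R(w_{j+1})\cup R(w_{j+2})$. The claim follows from Lemma 4(3).

If $\bar n=n-1$, then $R(w_j)=\{w_j\}\cup R(\bar w_{j+1})\cup R(\bar w_{j+2})$. So each $e(\bar w_j)$ is defined and is seen by two different points of rung $m$. It therefore lies on a rung numbered at most $m-1$. Each point of rung $m-1$ is the image of a point of some $R(w_j)\setminus\{w_j\}$. Hence it lies in some ${\uparrow}e(\bar w_{j'})$, and equals $e(\bar w_{j'})$. This proves the claim.

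By equation (2) and Lemma 4(3), $e(\bar y)=y_{t+1}$. Hence $\Diamond\chi_{c_{t+1}}\in x$. ∎

### 4.3 Undecidability and Incompleteness

**Lemma 7.** $\theta\to\Diamond\chi_c\in L^*$ iff $c\in\mathrm{Run}$.

*Proof.* The frame $G$ validates $L^*$, so the left-to-right direction follows from equivalence (1).

Conversely, let $x$ be an $L^*$-point containing $\theta$. By Lemmas 2 and 5, it is realized by a valuation $v$ of $\mathcal M(\mathbb G_r)$, and $\Diamond\chi_{c_0}\in x$. Suppose $y\in R(x)$ satisfies $\chi_{c_t}$, where $c_t$ has state $q$ and phase $\tau$. In $G$ we have $T_{S_q}\subseteq R(Z_\tau)$. Hence
$$y\in T_{S_q}^v\subseteq R(Z_\tau^v).$$
So $y$ is seen by a point of $Z_\tau^v$, which is an $L^*$-point containing $\zeta_\tau$. Lemma 6 gives $\Diamond\chi_{c_{t+1}}\in x$. ∎

On Kripke frames, the matrix also expresses induction along the run. The reason is that a variable may there denote the union of the infinitely many sets defined by the $\chi_{c_t}$.

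**Lemma 8 (Induction).** If $c\notin\mathrm{Run}$, then $\theta\to\neg\Diamond\chi_c$ is valid on every Kripke frame that validates $L^*$.

*Proof.* Take a model on such a frame and a point $w_0$ satisfying $\theta$. Make a fresh variable $p$ true exactly where some $\chi_{c_t}$ is true. The set $x$ of formulas now true at $w_0$ is an $L^*$-point. It contains $\Box(\chi_{c_0}\to p)$.

A point of the model that satisfies $\mu_\tau\wedge p$ satisfies some $\chi_{c_t}$ with $t\equiv\tau$. So, by Lemma 6, $x$ also contains
$$\Box\big(\zeta_\tau\wedge\Diamond(\mu_\tau\wedge p)\to\Diamond(\mu_{\tau+1}\wedge p)\big)\qquad(\tau\in\mathbb Z_4).\tag{3}$$

Let a valuation $v$ of $\mathcal M(\mathbb G_r)$ realize $x$. Put
$$\nu=\neg\bigvee_\tau\mu_\tau,\qquad \alpha=\nu\vee\big(p\leftrightarrow(\mu_0\vee\mu_2)\big).$$
At points satisfying $\mu_\tau$, the formula $\alpha$ is equivalent to $p$ if $\tau$ is even, and to $\neg p$ if $\tau$ is odd. At those points $\alpha\to\nu$ is equivalent to $\neg\alpha$.

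Every point of $Z_\tau^v$ satisfies $\zeta_\tau$, and hence $\Diamond\mu_\tau$. Suppose such a point satisfied $\Box\alpha$, with $\tau$ even. It would then satisfy $\Diamond(\mu_\tau\wedge p)$ and $\Box(\mu_{\tau+1}\to\neg p)$, contrary to (3). The same argument applies to $\Box(\alpha\to\nu)$ with $\tau$ odd. Together with Lemma 5(4), this gives
$$y_0^v\in|\alpha|,\qquad Z_\tau^v\cap|\Box\alpha|=\emptyset\ \ (\tau\text{ even}),\qquad Z_\tau^v\cap|\Box(\alpha\to\nu)|=\emptyset\ \ (\tau\text{ odd}).$$

By (T0), choose subsets $a,b$ of $G$ such that $a$, $b$, $a\to b$ match $\alpha$, $\nu$, $\alpha\to\nu$. By Lemma 5(2), $b$ is the set of non-markers and $b\subseteq a$. Thus $a$ and $a\to b$ both contain all non-markers, and they are complementary on the markers. Matching also gives
$$y_0\in a,\qquad z_t\notin\Box a\ \ (t\text{ even}),\qquad z_t\notin\Box(a\to b)\ \ (t\text{ odd}).$$

The only markers seen by $z_t$ are $y_t$ and $y_{t+1}$. For even $t$ they are not both inside $a$, and for odd $t$ they are not both outside $a$. By induction, $y_t\in a$ iff $t$ is even.

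We now use matching in the other direction, for the sets $T_{S_q}$. Within $R(x)$, the formula $\alpha$ is true wherever $\mu_0\vee\mu_2$ holds, and false wherever $\mu_1\vee\mu_3$ holds. That is, $\Box(\nu\vee p)\in x$.

A successor of $w_0$ satisfying $\chi_c$ would falsify $\nu$, by Lemma 4(2). It would therefore satisfy $p$, and hence some $\chi_{c_t}$. This contradicts Lemma 4(1). ∎

**Theorem 1.** The logic $L^*$ is a normal extension of S4 that has a finite level semantics, is undecidable, and is not the logic of any class of Kripke frames.

*Proof.* It has a finite level semantics by construction, and is undecidable by Lemma 7. Suppose it were Kripke complete. By Lemma 8 and equivalence (1), we would have
$$c\notin\mathrm{Run}\iff\theta\to\neg\Diamond\chi_c\in L^*.$$
By Lemma 1(2), the complement of $\mathrm{Run}$ would be recursively enumerable. Then $\mathrm{Run}$ would be decidable, a contradiction. ∎

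## 5 The Gap at S4.1.2

We now consider arbitrary finite Nmatrices, with no assumption on the meaning of their values.

### 5.1 The Frames of an Nmatrix

**Definition 5 (Simulation).** Let $\langle W,R\rangle$ have root $r$. Let $B$ be a countable family of subsets of $W$ that contains $\emptyset$ and is closed under $\to$ and $\Box$. A *simulation* of $(B,r)$ in $\mathcal M$ assigns a non-empty set $\kappa(a)\subseteq\mathcal V$ to each $a\in B$ so that:

- $\kappa(a)\subseteq\mathcal D$ if $r\in a$, and $\kappa(a)\cap\mathcal D=\emptyset$ otherwise;
- $\tilde\bot$ meets $\kappa(\emptyset)$;
- for all $\iota\in\kappa(a)$ and $\iota'\in\kappa(b)$, the set $\tilde\Box\iota$ meets $\kappa(\Box a)$, and $\iota\mathbin{\tilde\to}\iota'$ meets $\kappa(a\to b)$.

**Lemma 9.** Let a finite $\mathcal M$ characterize $L$.

1. If $L$ is true at $r$ under every interpretation of the variables in $B$, then $(B,r)$ has a simulation.
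2. A finite frame validates $L$ iff $(\wp(R(w)),w)$ has a simulation for each of its points $w$. In particular, the class of finite frames of $L$ is decidable.

*Proof.* (1) Interpret the variables so that they exhaust $B$. The set $\Gamma$ of formulas true at $r$ is maximal $L$-consistent. So some level valuation $v$ designates $\Gamma$ but not $\bot$. Since $\alpha,\neg\alpha\vdash^L\bot$, it designates exactly $\Gamma$. Then $\kappa(a)=\{v(\alpha):\llbracket\alpha\rrbracket=a\}$ is a simulation.

(2) One direction follows from (1). Conversely, take any model on the frame, a point $w$, and a simulation $\kappa$ at $w$. By recursion on formulas, choose a valuation with $v(\alpha)\in\kappa(\llbracket\alpha\rrbracket\cap R(w))$. It designates exactly the formulas true at $w$. The formulas designated by all these valuations form the logic of the frame. By Lemma 1(1), they are level valuations, so this logic contains $L$. ∎

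### 5.2 Chains and Diamonds

**Theorem 2 (Gap).** Let $L$ have a finite level semantics. If $L$ is valid on all finite chains, or on all diamonds, then $L\subseteq\mathsf{S4.1.2}$.

*Proof.* Let $W=\{r\}\cup\mathbb N\cup\{o\}$, with root $r$ and top $o$. On $\mathbb N$, let $mRn$ mean $m\ge n$ in the chain case, and $m=n$ in the diamond case. Let $B$ consist of the sets whose trace on $\mathbb N$ is finite or cofinite. It is closed under $\to$ and $\Box$.

Any finitely many members of $B$ are constant on a common tail of $\mathbb N$. Identifying the points of that tail is a p-morphism onto a finite chain or a diamond, respectively. By Lemma 9(1), $(B,r)$ has a simulation $\kappa$.

Let $F$ be a finite frame with root $r_F$ and top $o_F$. We construct a simulation of $(\wp(F),r_F)$. This suffices by Lemma 9(2) and (F2), since every point of $F$ generates a frame of the same kind.

For positive integers $h<h'$, put
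$$I_{10}=[0,h),\qquad I_{01}=[h,\infty),\qquad I_{00}=[h,h'),\qquad I_{11}=\mathbb N\setminus[h,h').$$
Give each $a\subseteq F$ with $a\ne\emptyset,F$ a *label* $\epsilon\eta\in\{0,1\}^2$. Here $\epsilon=1$ iff $o_F\in a$. In the chain case $\eta=1$ iff $r_F\in a$, and in the diamond case $\eta=\epsilon$.

Let $a[h,h']\in B$ have trace $I_{\epsilon\eta}$ on $\mathbb N$, contain $o$ iff $o_F\in a$, and contain $r$ iff $r_F\in a$. Put also $\emptyset[h,h']=\emptyset$ and $F[h,h']=W$.

By Ramsey's theorem, there is an infinite set $H$ of positive integers such that, for every $a\subseteq F$,
$$\kappa'(a):=\kappa(a[h,h'])$$
does not depend on the choice of $h<h'$ in $H$. Call these sets $a[h,h']$ the *copies* of $a$. They have three properties.

*(i) The complement of a copy of $a$ is a copy of $F\setminus a$.* This is immediate.

*(ii) $\Box(a[h,h'])=(\Box a)[h,h']$.* This is clear if $a=F$. If $o_F\notin a$, both sides are empty. Otherwise $\Box a$ contains $o_F$ but not $r_F$. Both sides are then $\{o\}\cup I_{10}$ in the chain case, and $\{o\}\cup I_{11}$ in the diamond case.

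*(iii) Any $a,b\subseteq F$ have copies whose intersection is a copy of $a\cap b$.* We may assume that neither set is $\emptyset$ or $F$. Only the traces on $\mathbb N$ need attention. Up to symmetry there are four cases.

- The label of $a$ is $00$. Choose a copy of $b$ such that both it and its complement contain an interval $[h,h')$ with $h<h'$ in $H$. Place the interval of $a$ inside the copy of $b$ if $a\cap b\neq\emptyset$, and outside it otherwise.
- The labels are equal and are not $00$. Then $a\cap b$ is non-empty and has the same label. Use the same parameters for both copies.
- The labels are $10$ and $01$. Use the traces $[0,h)$ and $[h,\infty)$ if $a\cap b=\emptyset$. Otherwise use $[0,h')$ and $[h,\infty)$ with $h<h'$.
- The label of $a$ is $11$, and that of $b$ is $10$ or $01$. Then $a\cap b$ is non-empty and has the label of $b$. Choose the copies so that the interval omitted from the copy of $a$ lies outside the copy of $b$.

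By (i) and (iii), any $a,b$ have copies $a',b'$ such that $a'\to b'$ is a copy of $a\to b$. Together with (ii), this shows that $\kappa'$ inherits every condition of Definition 5 from $\kappa$. ∎

The bound is sharp, because S4.1.2 itself has a finite level semantics. To see this, apply Lemma 2 to the finite rooted frames with a top, tracking the top. The resulting logic $L$ is contained in S4.1.2 by (F2). By Lemma 3, $R(x)$ has a top for every $L$-point $x$. Hence $L$ contains $\Box\Diamond p\leftrightarrow\Diamond\Box p$.

The next lemma is a form of the argument behind the classification of pretabular logics [9, 17].

**Lemma 10.** The finite rooted frames of $L$ have boundedly many non-final clusters iff some finite chain and some diamond refute $L$.

*Proof.* Necessity is clear. For sufficiency, choose $n\ge2$ so that all chains with at least $n$ points, and all $m$-diamonds with $m\ge n$, refute $L$. This is possible because larger ones map p-morphically onto smaller ones.

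Take a finite rooted frame of $L$ and identify all points of its final clusters. This p-morphic image has a top and the same non-final clusters. Sending each point to its depth is a p-morphism onto a chain, so the depth is less than $n$.

Suppose a cluster $X$ had $m\ge n$ immediate successor clusters. Collapse $X$, each of these clusters, and the remainder of $R(X)$ to one point each. This is a p-morphism from $R(X)$ onto the $m$-diamond, which is impossible. So the branching is also less than $n$, and there are at most $n^n$ clusters. ∎

### 5.3 Classification

**Theorem 3.** Suppose the finite rooted frames of $L$ have boundedly many clusters that are non-final or proper. Then $L$ has a finite level semantics.

*Proof.* Partition each finite rooted frame of $L$ into *blocks* of two kinds:

- the clusters that are non-final or proper;
- the classes of maximal points with the same proper predecessors.

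The number of blocks is bounded. The *shape* of the frame records the kinds of its blocks and which blocks see which. There are finitely many shapes, and a frame is determined by its shape and its vector of block sizes.

For a fixed shape, decreasing the block sizes to smaller positive numbers gives a p-morphic image. So the vectors whose frames refute $L$ form an upward closed set. By Dickson's lemma it has finitely many minimal elements. Let $K$ bound their coordinates, over all shapes. Then:

$(\ast)$ Enlarging blocks of size at least $K$ in a finite rooted frame of $L$ gives a frame of $L$.

Indeed, a minimal refuting vector below the enlarged vector would also lie below the original one.

In each finite rooted frame of $L$, with each choice of root, track the blocks and the singletons of all points in blocks of size less than $K$. Lemma 2 gives a logic $L'$ with a finite level semantics. By (F1), $L$ has the finite model property, so $L'\subseteq L$.

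Let $F$ be a finite rooted frame of $L'$, identified with $R(x)$ for an $L'$-point $x$. Let a valuation $v$ of some $\mathcal M(\mathbb G)$ realize $x$. For a block $X$ of $\mathbb G$ with $|X|<K$, (T1) and (T2) give $|X^v|\le|X|$. Enlarge every other block $X$ until it has at least $|X^v|$ points. By $(\ast)$, the resulting frame $G'$ validates $L$.

Let $f:G'\to F$ map each block onto the corresponding set $X^v$. It is surjective by (T1). If $u$ belongs to a block $X$ of the first kind, then $R(u)$ is a union of blocks. By (T1) and (T3),
$$f(R(u))=R(X)^v=R(X^v)=R(f(u)).$$
If $u$ is maximal, so is $f(u)$, by (T4). Thus $f$ is a p-morphism, and $F$ validates $L$.

So every finite rooted frame of $L'$ validates $L$. In particular $L'$ has finite depth, and by (F1) it has the finite model property. Hence $L\subseteq L'$. ∎

**Theorem 4 (Classification).** Let $L$ be a consistent normal extension of S4 that is not contained in S4.1.2.

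1. If $L$ has a finite level semantics, then $L$ is decidable, has the finite model property, and its finite rooted frames have boundedly many non-final clusters.
2. Suppose that the finite rooted frames of $L$ have boundedly many proper final clusters. This holds if $L$ extends S4.1, extends S4.2, or has finite width. Then the following are equivalent:
   - (a) $L$ has a finite level semantics;
   - (b) the finite rooted frames of $L$ have boundedly many non-final clusters;
   - (c) some finite chain and some diamond refute $L$.

*Proof.* (1) Theorem 2 gives (c). Lemma 10 then gives the bound, and (F1) gives the finite model property. The theorems of $L$ are recursively enumerable by Lemma 1(2). The non-theorems are recursively enumerable by the finite model property and Lemma 9(2).

(2) Combine (1), Lemma 10 and Theorem 3. ∎

**Corollary 1.**

1. A consistent normal extension of Grz has a finite level semantics iff its finite rooted frames have boundedly many non-maximal points.
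2. A logic of finite width has a finite level semantics iff it has finite depth. This covers all consistent normal extensions of S4.3.
3. For $n\ge3$, the logic of all frames of depth at most $n$ has no finite level semantics.

*Proof.* Frames of Grz have no proper clusters, and large diamonds refute every logic of finite width. By (F2), the logics in (1) and (2) are therefore not contained in S4.1.2, and Theorem 4(2) applies. The logics in (3) are valid on all diamonds but are refuted by long chains, so Theorem 2 applies. ∎

## 6 Concluding Remarks

Above S4, finite level semantics and Kripke semantics are incomparable. The logic $L^*$ has the first but not the second, while the logic of frames of depth at most three has the second but not the first. Every undecidable or Kripke incomplete extension of S4 with a finite level semantics, including $L^*$, lies between S4 and S4.1.2.

The matrix for $L^*$ is large, and we have proved its existence without computing its tables. The least number of values that permits undecidability above S4 is not determined here. Our negative results concern Kearns' filter in the language $\{\bot,\to,\Box\}$, and do not apply to the more general restrictions on valuations used in [7, 15].

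Two parts of the classification remain open. Outside the interval from S4 to S4.1.2, the only remaining case is that of logics with boundedly many non-final clusters but unboundedly many proper final ones. Inside the interval, a natural next goal is a condition on Nmatrices under which the decision procedures of [11, 16] still apply.
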